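# On the Limits of Recalibrating Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal inference multiplies held-out likelihood ratios and applies Markov's inequality. We ask how much of its conservativeness can be removed by any other rule that is valid for all IID nonnegative ratios of mean at most one. For *monotone* rules (nonrandomized, symmetric and increasing), we derive a nonasymptotic lower bound on coverage from spherical isoperimetry. We then study linear regression with standard Gaussian covariates and noise, using one split into parts of comparable size and a numerator that does not depend on the tested parameter. Let $\gamma>0$ be the limiting ratio of dimension to training size. Some monotone procedure is asymptotically exact, uniformly in the parameter, if and only if $\gamma\le 1/2$. For plug-in numerators the threshold is $1/3$. A monotone procedure can keep its miscoverage uniformly away from zero if and only if $\gamma<1$. For $\gamma<1$ and without monotonicity, the optimal squared separation rate is $n^{-\min\{1/2,\,1-\gamma\}+o(1)}$. Finally, with Student covariates and the least squares numerator, every monotone rule can have coverage tending to one at a dimension $d=o(n)$ where Takatsu's bias-corrected set is asymptotically exact.

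*Keywords*— Universal Inference, Conservativeness, Lower Bounds, Isoperimetry, Gaffke's Test, Proportional Asymptotics

## 1 Introduction

Universal inference (Wasserman et al., 2020) gives finite-sample confidence sets without regularity conditions. IID observations are divided into a training part $D_1$ of size $m$ and a held-out part $D_2=\{Z_1,\dots,Z_n\}$. A density $\widehat q$, the *numerator*, is fitted on $D_1$. A parameter $\theta$ is excluded when the product of the ratios

$$L_i(\theta)=\widehat q(Z_i)/p_\theta(Z_i),\qquad i=1,\dots,n,$$

exceeds $1/\alpha$. The resulting sets cover far more often than their level requires (Tse and Davison, 2022; Dunn et al., 2023).

Takatsu (2025) traces this to the drift of the log-likelihood ratio, which pushes coverage to one as the dimension $d$ grows, and calls the effect *extreme conservativeness*. Building on Takatsu and Kuchibhotla (2025), that paper proposes studentization and a Hessian-based bias correction. The remedy targets $d=o(n)$ and gives up the finite-sample guarantee. The paper also suggests that the possibility of avoiding extreme conservativeness depends on the dimension. Its evidence concerns particular procedures.

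Better rules with the original guarantee have since appeared. Vlassis and Thomas (2026) proved that the statistic of Gaffke (2005) is a p-value for nonnegative means. Ming et al. (2026a,b) and Zhu and Duchi (2026) give further valid rules, including admissible improvements of Gaffke's. The closest work to ours is Pull and Ramdas (2026), who apply Gaffke's rule to the held-out ratios. They show that it dominates the product and that, for a fixed fit and a fixed null density, it has the best Bahadur rate among rules valid for all nonnegative ratios of mean at most one. Zhu and Duchi (2026) characterize when a given sequence of laws can be distinguished from this null class. These optimality results concern power at given laws of the ratios. They do not determine how close to $1-\alpha$ the coverage can be brought, or which laws a fitted numerator can produce in high dimensions.

This manuscript addresses both questions. (1) We bound the miscoverage of every monotone rule, in every model and at every sample size. (2) In the Gaussian regression model of Takatsu's simulations, we find the exact dimension thresholds for exactness and for non-vanishing miscoverage, optimizing over all monotone rules and all numerators fitted on $D_1$. (3) In the same model we find the optimal separation exponent, with no monotonicity requirement. A single procedure attains the limits in (2) and (3): Gaffke's rule with a deliberately *under-dispersed* numerator. (4) We give an example with a consistent plug-in estimator in which bias correction is exact and every monotone rule is extremely conservative.

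## 2 Definitions and Main Claims

Fix $\alpha\in(0,1)$.

**Definition 1.** A *universal rule* is a Borel function $\psi:[0,\infty)^n\to[0,1]$ such that $\int\psi\,dF^{\otimes n}\le\alpha$ for every law $F$ on $[0,\infty)$ with mean at most one. It is *monotone* if $\psi=1_A$ for a set $A$ that is invariant under permutations and closed under increasing any coordinate.

The first requirement is what validity for every model and numerator amounts to. Indeed, any such $F$ is the law of a likelihood ratio: take $F$ as the null, and take $xF(dx)$, completed by an atom at $-1$, as the numerator.

**Definition 2.** A *procedure* consists of a numerator $\widehat q$, fitted on $D_1$ and common to all $\theta$, and a universal rule $\psi$ that may depend measurably on $(D_1,\theta)$. Its confidence set $\mathrm{CI}$ excludes $\theta$ with probability $\psi(L_1(\theta),\dots,L_n(\theta))$. The procedure is *monotone* if its rules are. It is *plug-in* if $\widehat q=p_{\widehat\theta_1}$ for some estimator $\widehat\theta_1$.

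Write $\mathrm{err}_n(\theta)=\mathbb P_\theta(\theta\notin\mathrm{CI})$, which never exceeds $\alpha$. Following Takatsu (2025), a sequence of sets is *uniformly exact* if $\sup_\theta|\mathrm{err}_n(\theta)-\alpha|\to0$, and *uniformly extremely conservative* if $\sup_\theta\mathrm{err}_n(\theta)\to0$.

A lower bound on coverage needs some restriction on the rule, since $\psi\equiv\alpha$ is exact and useless. Monotonicity says that order is irrelevant and that more evidence against $\theta$ cannot reinstate it. The product rule is monotone, as are the rules of Ming et al. (2026a) and Zhu and Duchi (2026). So is *Gaffke's rule* $1\{K_n\le\alpha\}$, where

$$K_n(\ell_1,\dots,\ell_n)=\mathbb P\Big(\sum_{i=1}^n(\ell_i-1)E_i\le E_0\Big),\qquad E_0,\dots,E_n\ \text{IID Exp}(1).$$

Vlassis and Thomas (2026) prove that $\mathbb P(K_n\le\alpha)\le\alpha$ for independent nonnegative inputs with means at most one. Hence Gaffke's rule is universal.

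**Main claims.** For Gaussian regression with $d/m\to\gamma$, the best attainable behavior is as follows. The middle columns give the limiting value of $\inf_\theta\mathrm{err}_n(\theta)$ for monotone procedures. The last column allows all procedures.

| $\gamma$ | Plug-in numerator | Any numerator | Exponent of squared separation |
|---|---|---|---|
| $(0,1/3]$ | $\alpha$ | $\alpha$ | $1/2$ |
| $(1/3,1/2]$ | in $(0,\alpha)$ | $\alpha$ | $1/2$ |
| $(1/2,1)$ | in $(0,\alpha)$ | in $(0,\alpha)$ | $1-\gamma$ |
| $[1,\infty)$ | $0$ | $0$ | $0$ |

**Scope of this manuscript.** The thresholds describe the procedures of Definition 2. They are not limits of the regression model, which has classical exact confidence sets. They do not cover numerators that vary with the tested parameter, aggregation over several splits, or rules that use the held-out covariates separately from the ratios.

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, $\bar F=1-F$ and $x\wedge y=\min\{x,y\}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

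## 3 Limits of Universal Rules

### 3.1 An Isoperimetric Bound on Miscoverage

For a law $F$ on $[0,\infty)$, $L\sim F$ and $b>0$, define

$$\Gamma_b=1-\mathbb E(L\wedge b),\qquad J_b=\int_0^b\sqrt{F(x)\bar F(x)}\,dx .$$

**Theorem 1.** *Let $1_A$ be a monotone universal rule. For any $F$, $b>0$ and $r\ge0$ satisfying*

$$r\sqrt{2/n}\,J_b+\frac{r^2b}{2n}\le\Gamma_b, \tag{1}$$

*we have*

$$F^{\otimes n}(A)\le1-\Phi(z_\alpha+r)+n\bar F(b).$$

The proof is in Section S.1 of the supplement. Takatsu (2025) describes the miscoverage of specific procedures by expressions of the form $1-\Phi(z_\alpha+r)$. Theorem 1 gives a shift $r$ that all monotone rules must pay, up to the term $n\bar F(b)$.

To see the mechanism, suppose that ratios above $b$ are rarely observed but carry a share $\Gamma_b$ of the mean. A universal rule must remain valid when this share is moved into the observable range, and the move raises its rejection probability. We quantify the increase by realizing uniform order statistics on a sphere, where their arcsine transforms are 1-Lipschitz. This is a sharp-threshold statement for symmetric increasing events, in the spirit of Friedgut and Kalai (1996).

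### 3.2 Dimension Thresholds in Gaussian Regression

We impose the following conditions.

**(A1)** $Z=(X,Y)$ with $Y=\theta^\top X+\varepsilon$, where $\theta\in\mathbb R^d$ and $\varepsilon\sim N(0,1)$ is independent of $X$. The likelihood is $p_\theta(y\mid x)=\varphi(y-\theta^\top x)$, and a numerator is any conditional density $\widehat q(y\mid x)$. We let $n\to\infty$ with $m\asymp n$.

**(A2)** $X\sim N(0,I_d)$ and $d/m\to\gamma\in(0,\infty)$.

For $d<m$, let $\widehat\theta_1$ be the least squares estimator from $D_1$. Consider Gaffke's rule with the numerator $N(\widehat\theta_1^\top x,v)$. We denote the resulting set by $\mathrm{CI}^{\mathrm G}$ when $v=1$. This is the method of Pull and Ramdas (2026) with a plug-in fit. We denote it by $\mathrm{CI}^{\star}$ when $v=1/\log n$.

**Theorem 2.** *Assume (A1) and (A2).*

1. *If $\gamma\le1/2$, then $\mathrm{CI}^\star$ is uniformly exact. If $\gamma>1/2$, there is $c(\alpha,\gamma)>0$ such that every monotone procedure satisfies*
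$$\limsup_{n\to\infty}\,\inf_\theta\,\mathrm{err}_n(\theta)\le\alpha-c(\alpha,\gamma). \tag{2}$$
2. *If $\gamma\le1/3$, then $\mathrm{CI}^{\mathrm G}$ is uniformly exact. If $\gamma>1/3$, a bound of the form (2) holds for every monotone plug-in procedure, whatever its estimator.*
3. *If $\gamma<1$, both $\mathrm{CI}^\star$ and $\mathrm{CI}^{\mathrm G}$ satisfy $\liminf_n\inf_\theta\mathrm{err}_n(\theta)>0$. If $\gamma\ge1$, every monotone procedure satisfies $\inf_\theta\mathrm{err}_n(\theta)\to0$.*

The proof is in Section S.2. The thresholds have a simple reading. The training sample leaves a squared uncertainty of $\gamma/(1-\gamma)$ about $\theta$. At a typical $\theta$, this forces the ratios to have tail index at most $1/\gamma$, whatever the numerator. The index equals two at $\gamma=1/2$ and one at $\gamma=1$. Plug-in numerators have heavier tails than necessary, and shrinking their variance removes the excess. In the simulation design of Takatsu (2025), where $m=250$, the three ratios correspond to $d\approx83$, $125$ and $250$.

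**Remark 1 (The infimum over $\theta$).** The lower bounds are proved for an average of $\mathrm{err}_n(\theta)$ under a Gaussian prior, so they do not rest on exceptional parameters. They cannot hold at every $\theta$, since a constant estimator may happen to lie near the truth. When $\mathrm{err}_n$ does not depend on $\theta$, as for translation-equivariant procedures, part 3 gives uniform extreme conservativeness for $\gamma\ge1$.

### 3.3 The Optimal Separation Rate

The threshold $1/2$ also governs power, and here monotonicity plays no role. Define

$$\mathrm{pow}_n(\kappa)=\inf_{\|\theta-\theta_0\|^2\ge n^{-\kappa}}\mathbb P_\theta(\theta_0\notin\mathrm{CI}),\qquad\kappa_\gamma=\min\{1/2,(1-\gamma)_+\},$$

where the infimum is over pairs $(\theta,\theta_0)$.

**Theorem 3.** *Assume (A1) and (A2). If $0<\kappa<\kappa_\gamma$, then $\mathrm{CI}^\star$ satisfies $\mathrm{pow}_n(\kappa)\to1$. If $\kappa>\kappa_\gamma$, every procedure, monotone or not, satisfies $\limsup_n\mathrm{pow}_n(\kappa)\le\alpha$.*

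The proof is in Section S.3. Among all level-$\alpha$ tests, the optimal exponent is $1/2$ for every $\gamma$ (Ingster et al., 2010). Universality therefore costs nothing in the exponent exactly when $\gamma\le1/2$.

**Remark 2 (Comparison with the product rule).** Take $\gamma<1$ and the least squares plug-in numerator. Given $D_1$, $\log L_i(\theta_0)$ has mean $(\|\theta-\theta_0\|^2-\|\widehat\theta_1-\theta\|^2)/2$. If the separation vanishes, this mean tends to $-\gamma/\{2(1-\gamma)\}$ while the variance stays bounded. The original universal confidence set then has power tending to zero.

## 4 Illustration — Linear Regression with Student Covariates

Theorems 2 and 3 concern inconsistent estimators. The obstruction also occurs when $d=o(n)$, the range for which bias correction was designed. Replace (A2) by the following condition.

**(A3)** $X$ has the standard multivariate $t$ distribution with fixed degrees of freedom $\nu>4$, and $d=n^{\beta+o(1)}$ for some $\beta\in(0,1)$.

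Let $\widehat\theta_1$ be the least squares estimator, and put $T_i=(\widehat\theta_1-\theta)^\top X_i$ and $\varepsilon_i=Y_i-\theta^\top X_i$. The bias-corrected set $\mathrm{CI}^{\mathrm{BC}}$ of Takatsu (2025, Section 4) excludes $\theta$ when

$$n^{-1/2}\sum_{i=1}^n2\varepsilon_iT_i>z_\alpha\widehat\sigma,$$

where $\widehat\sigma^2$ is the sample variance of $2\varepsilon_iT_i-T_i^2$.

**Theorem 4.** *Assume (A1) and (A3), and let $\beta_\nu=(\nu-2)/(\nu-1)$.*

1. *$\mathrm{CI}^{\mathrm{BC}}$ is uniformly exact for every $\beta\in(0,1)$.*
2. *If $\beta<\beta_\nu$, then $\mathrm{CI}^{\mathrm G}$ is uniformly exact.*
3. *If $\beta>\beta_\nu$, every monotone procedure with numerator $p_{\widehat\theta_1}$ is uniformly extremely conservative.*

The proof is in Section S.4. Take $\nu=5$ as an example. For $\beta<3/4$, exactness is compatible with the universal guarantee. For $\beta>3/4$, bias correction remains exact, while every monotone universal rule applied to the same ratios has coverage tending to one.

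## 5 Summary and Conclusions

For monotone single-split procedures in Gaussian regression, the dimension dependence suggested by Takatsu (2025) holds, with thresholds $1/3$, $1/2$ and $1$. For $\gamma<1$, Gaffke's rule with an under-dispersed numerator is exact whenever any monotone procedure can be, and it has the optimal separation exponent among all procedures. We have not determined the value of the best limiting miscoverage for $1/2<\gamma<1$, only that it lies strictly between $0$ and $\alpha$. Whether aggregating many splits changes the thresholds is also open.

---

# Supplement to "On the Limits of Recalibrating Universal Inference"

## Notation

In the regression model, expectations over held-out observations are conditional on $D_1$. Let $Q$ be the law under which $X$ has its design distribution and $Y\mid X\sim\widehat q$. Write $L=L(\theta)$, let $F_\theta$ be its law under $\mathbb P_\theta$, and set

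$$M_\theta(x)=Q(L>x)=\mathbb E_\theta[L;\,L>x].$$

Since $\mathbb E_\theta L=1$, we have

$$\begin{gathered}M_\theta(x)\ge1-x,\qquad\bar F_\theta(x)\le M_\theta(x)/x,\\ \tfrac12M_\theta(2b)\le1-\mathbb E_\theta(L\wedge b)\le M_\theta(b),\qquad\mathbb E_\theta(L\wedge b)^2\le\int_0^bM_\theta(x)\,dx.\end{gathered}\tag{E.1}$$

For $s>0$ and $a\ge1$, put $H_s(a)=\mathbb P(sW^2>2\log a)$ with $W\sim N(0,1)$. This is nondecreasing in $s$, and $H_s(a)=a^{-1/s+o(1)}$ as $a\to\infty$. Put $\tau_\gamma^2=\gamma/(1-\gamma)$ for $\gamma<1$, and $\tau_\gamma^2=\infty$ otherwise.

For a distribution $\pi$ on $\mathbb R^d$, let $M=\int M_\theta\,d\pi(\theta)$. We call $(\widehat q,\pi)$ *$s$-heavy* if $M$ is continuous and

$$M(ax)\ge H_s(a)\{M(x)-n^{-2}\}\quad\text{for all }x>0,\ a\ge1,\tag{E.2}$$

$$\mathrm{Var}_\pi\,M_\theta(x)\le n^{-1/5}M(x)^2\quad\text{whenever }M(x)\ge n^{-2}.\tag{E.3}$$

Lemmas 5–9 are stated and proved in Section S.5.

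## S.1 Proof of Theorem 1

We use the Gaussian form of spherical isoperimetry (Bakry and Ledoux, 1996). If a Borel subset of the unit sphere $\mathbb S^{k}$, $k\ge2$, has uniform probability $p$, then its geodesic $t$-neighborhood has probability at least $\Phi(\Phi^{-1}(p)+t\sqrt{k-1})$.

Let $g(u)=b\wedge\inf\{x\ge0:\bar F(x)\le u\}$. This function is nonincreasing, and for $0\le x<b$ we have $g(u)>x$ if and only if $u<\bar F(x)$. For $t\ge0$, put

$$\Lambda_t(u)=\sin^2\big((\arcsin\sqrt u-t)_+\big).$$

Let $G_t$ be the law of $g(\Lambda_t(U))$ with $U$ uniform on $[0,1]$. Then $G_0$ is the law of $L\wedge b$.

*The mean of $G_t$.* Fix $x<b$ and let $\vartheta=\arcsin\sqrt{\bar F(x)}$. The second derivative of $\sin^2$ is at most two, so

$$\bar G_t(x)\le\sin^2\big((\vartheta+t)\wedge\tfrac\pi2\big)\le\sin^2\vartheta+t\sin2\vartheta+t^2=\bar F(x)+2t\sqrt{F(x)\bar F(x)}+t^2 .$$

Integrating over $[0,b)$ bounds the mean of $G_t$ by $1-\Gamma_b+2tJ_b+t^2b$. For $t=r/\sqrt{2n}$, this is at most one by (1). Hence $G_t^{\otimes n}(A)\le\alpha$.

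*The rejection probability.* Let $\omega=(\omega_1,\dots,\omega_{n+1})\in(\mathbb R^2)^{n+1}$ be uniform on $\mathbb S^{2n+1}$. The vector $(\|\omega_j\|^2)_j$ is Dirichlet$(1,\dots,1)$. Thus $U_k(\omega)=\sum_{j\le k}\|\omega_j\|^2$, $k\le n$, are distributed as uniform order statistics. Since $A$ is symmetric, the set

$$B_t=\big\{\omega:\big(g(\Lambda_t(U_k(\omega)))\big)_{k\le n}\in A\big\}$$

has probability $G_t^{\otimes n}(A)$.

The quantity $\arcsin\sqrt{U_k(\omega)}$ is the geodesic distance from $\omega$ to the subsphere $\{\omega_1=\dots=\omega_k=0\}$, so it is 1-Lipschitz. If $\omega'$ is within distance $t$ of some $\omega\in B_0$, it follows that $\Lambda_t(U_k(\omega'))\le U_k(\omega)$ for all $k$. Since $g$ is nonincreasing and $A$ is increasing, $\omega'\in B_t$. Isoperimetry now gives

$$\alpha\ge G_t^{\otimes n}(A)\ge\Phi\big(\Phi^{-1}(G_0^{\otimes n}(A))+r\big).$$

Thus $G_0^{\otimes n}(A)\le1-\Phi(z_\alpha+r)$. Truncation at $b$ changes the sample with probability at most $n\bar F(b)$, which completes the proof. ∎

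## S.2 Proof of Theorem 2

### S.2.1 Lower Bounds

Give $\theta$ the prior $N(0,I_d/(\lambda m))$. Its posterior given $D_1$ is $\pi=N(\widetilde\theta,S)$, where $S=(\mathbf X^\top\mathbf X+\lambda mI_d)^{-1}$ and $\mathbf X$ is the training design.

By the theorem of Marchenko and Pastur (1967), $\operatorname{tr}S\to\gamma\int(x+\lambda)^{-1}d\mu_\gamma(x)$ in probability, where $\mu_\gamma$ is their limit law. The inverse moment of $\mu_\gamma$ is $1/(1-\gamma)$ for $\gamma<1$ and infinite otherwise. Hence this limit increases to $\tau_\gamma^2$ as $\lambda\downarrow0$. For any $t<\tau_\gamma^2$, we can therefore fix $\lambda,\eta>0$ such that, with probability tending to one,

$$\operatorname{tr}S\ge t+\eta,\qquad\|S\|_{\mathrm{op}}\le C/n.\tag{E.4}$$

*Arbitrary numerators.* Let $\gamma>1/2$ and take $t=s\in(1,\tau_\gamma^2)$. On (E.4), Lemma 7 shows that $(\widehat q,\pi)$ is $s$-heavy for large $n$. Apply Lemma 8(b) and average over $D_1$. For all $k>1$ and $\zeta>0$,

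$$\limsup_n\,\inf_\theta\,\mathrm{err}_n(\theta)\le\Psi(s,k,\zeta):=\frac\alpha k+\Big(1-\frac1k\Big)\Big\{1-\Phi\Big(z_\alpha+\frac{\sqrt\zeta}{40kC_s}\Big)\Big\}+\frac{\zeta}{\sqrt{1+s}},\tag{E.5}$$

where $C_s$ is the constant in Lemma 8. As $\zeta\downarrow0$, we have $\Psi(s,2,\zeta)=\alpha-c\sqrt\zeta+O(\zeta)$ with $c>0$. This proves (2).

If $\gamma\ge1$, then $s$ may be arbitrarily large. Since $C_s$ is nonincreasing in $s$, we have $\Psi(s,k,s^{1/4})\to\alpha/k$ as $s\to\infty$. Letting $k\to\infty$ proves the negative claim in part 3.

*Plug-in numerators.* Let $\gamma>1/3$ and take $t\in(1/2,\tau_\gamma^2)$. Among balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean (Anderson, 1955). On (E.4), inequality (E.8) below therefore gives

$$\pi(\|\theta-\widehat\theta_1\|^2\le t)\le\pi(\|\theta-\widetilde\theta\|^2\le t)\le e^{-cn}.$$

For every other $\theta$, Lemma 6 shows that $\widehat q$ and the point mass at $\theta$ form an $s$-heavy pair with $s=s(t,1)>1$. Applying Lemma 8(b) to each point mass and averaging gives (E.5) again.

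### S.2.2 Attainability

Let $\gamma<1$. For least squares, $\tau^2=\|\widehat\theta_1-\theta\|^2$ is distributed as a ratio of independent $\chi^2_d$ and $\chi^2_{m-d+1}$ variables. Its law is free of $\theta$, and it tends to $\tau_\gamma^2$ in probability. The conditional miscoverage depends on $(D_1,\theta)$ only through $\tau$, so it suffices to consider deterministic sequences $\tau^2\to\tau_\gamma^2$.

Write $M=M_\theta$ and let $s=s(\tau^2,v)$ be as in Lemma 6. Then $s\to s_\infty\in(0,\infty)$. For $\mathrm{CI}^\star$ we have $s_\infty=\tau_\gamma^2$, so $s_\infty\le1$ exactly when $\gamma\le1/2$. For $\mathrm{CI}^{\mathrm G}$, we have $s_\infty\le1$ exactly when $\gamma\le1/3$.

*Exactness when $s_\infty\le1$.* Let $b$ be the smallest number in $[n^{1/4},\infty)$ with $nM(b)\le b$. Put

$$L'=L1\{L\le b\},\qquad V=L'-\mathbb E_\theta L',\qquad R=L1\{L>b\}-M(b).$$

Then $L-1=V+R$, $|V|\le b$ and $n\mathbb E_\theta|R|\le2b$. By Lemma 9, it suffices to show that $b^2=o(n\operatorname{Var}L')$.

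Lemma 6 gives $M(b)\le(v^{1/2}b)^{-1/s}\to0$. The quantity $\mathbb E_\theta(1-L)_+$ is the total variation distance between $\mathbb P_\theta$ and $Q$. It is bounded away from zero, because the Gaussian pair $(W,\varepsilon)$ in the proof of Lemma 6 has correlation $0$ under $\mathbb P_\theta$ and $\tau/\sqrt{\tau^2+v}$ under $Q$. Consequently,

$$\sqrt{\operatorname{Var}L'}\ge\mathbb E_\theta(\mathbb E_\theta L'-L')_+\ge\mathbb E_\theta(1-L)_+-M(b)\ge c.$$

This settles the case $b=n^{1/4}$. Together with $\operatorname{Var}L'\ge\mathbb E_\theta L'^2-1$, it also gives $\operatorname{Var}L'\ge c\,\mathbb E_\theta L'^2$.

If $b>n^{1/4}$, then $M(b)=b/n$, and the upper bound in Lemma 6 yields

$$\mathbb E_\theta L'^2=\int_0^b\{M(x)-M(b)\}\,dx\ge\frac{b^2}{n}\Big(\int_{v^{-1/2}/b}^1u^{-1/s}\,du-1\Big).$$

The lower limit tends to zero and $s_\infty\le1$, so the integral diverges by Fatou's lemma. This proves exactness.

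*Positive miscoverage when $s_\infty>1$.* Let $b$ solve $nM(b)=b$. By (E.1), $b\ge1/2$. Lemma 6 gives $M(b)\ge H_s(2b)/2\ge c/b$, so $b\ge c\sqrt n$. By (E.1) and Lemma 6,

$$0\le1-\mathbb E_\theta(L\wedge b)\le\frac bn,\qquad\mathbb E_\theta(L\wedge b)^2\le bM(b)\int_0^1\frac{du}{H_s(1/u)}\le\frac{Cb^2}{n}.$$

Hence $\Xi=\sum_i\{(L_i\wedge b)-1\}E_i-E_0$ satisfies $\mathbb E\,\Xi^2\le Cb^2$. By Markov's inequality, for a large constant $k$ the event

$$\mathcal E_1=\{\mathbb P(\Xi\le-kb\mid L_1,\dots,L_n)\le\alpha/2\}$$

has probability at least $1/2$.

Put $a=1+2k/\alpha$ and $\mathcal E_2=\{\max_iL_i>ab\}$. The two bounds in Lemma 6 give

$$n\bar F_\theta(ab)\ge n\,\frac{M(ab)-M(2ab)}{2ab}\ge\frac{(1-2^{-1/s})H_s(a)}{2a}\ge c,$$

so $\mathbb P(\mathcal E_2)\ge c$. Increasing events of independent variables are positively correlated (Harris, 1960). Thus $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge c$.

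On $\mathcal E_2$, for a maximizing index $j$, we have $\sum_i(L_i-1)E_i-E_0\ge\Xi+2kbE_j/\alpha$. The right side is positive unless $\Xi\le-kb$ or $E_j\le\alpha/2$. Therefore $K_n\le\alpha$ on $\mathcal E_1\cap\mathcal E_2$. ∎

## S.3 Proof of Theorem 3

### S.3.1 Lower Bound

Put $\delta=n^{-\kappa}$.

*The case $\kappa>1/2$.* This is the usual second-moment argument (Ingster et al., 2010). Take $\theta_0=0$, and let $\theta,\theta'$ be independent and uniform on the sphere of radius $\sqrt\delta$. With $N=m+n$ and $u=\theta^\top\theta'$, the mixture likelihood ratio has null second moment

$$\mathbb E\{(1-u)^2-\delta^2\}^{-N/2}\le\mathbb E\,e^{Nu+CN\delta^2}\le e^{N^2\delta^2/(2d)+CN\delta^2}\to1.$$

Hence every level-$\alpha$ test has average power at most $\alpha+o(1)$.

*The case $(1-\gamma)_+<\kappa\le1/2$.* We show that, under the alternative, the ratios agree with high probability with a sample from a law of mean at most one. Closeness to the null class is also the obstruction in Zhu and Duchi (2026, Section 6.1). The work here is to establish it for every numerator.

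Choose $1<s'<s<\tau_\gamma^2$ with $1/(1+s')<\kappa$. Draw $\theta$ from the prior of Section S.2.1, with $t=s$. Set $\theta_0=\theta-\Delta$, where $\Delta\sim N(0,\sigma^2I_d)$ is independent of $\theta$ and the data, and $\sigma^2=2\delta/d$. Given $D_1$, the law of $\theta_0$ is $\pi_0=N(\widetilde\theta,S+\sigma^2I_d)$. With probability tending to one, $\delta\le\|\Delta\|^2\le3\delta$ and, by Lemma 7, $(\widehat q,\pi_0)$ is $s$-heavy. We work on this event.

Let $M=\int M_{\theta_0}\,d\pi_0$, and let $b=b(D_1)$ solve $M(b)=b/(n\log n)$. Then $1/2\le b\le n\log n$. Applying (E.2) at $x=1/2$ gives $M(b)\ge cb^{-1/s'}$. Combined with the equation for $b$, this yields

$$M(b)\ge c\,(n\log n)^{-1/(1+s')}\gg\delta\log^4n.\tag{E.6}$$

Put $f=L(\theta_0)\wedge b$. By Lemma 8(a), $\mathbb E_{\theta_0}f\le1-M(b)/20$ with probability tending to one. Also, $n\mathbb P_{\theta_0}(L(\theta_0)>b)$ has $\pi_0$-mean at most $1/\log n$, by (E.1).

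We transfer both facts to $\mathbb P_\theta$. With $\varepsilon_0=Y-\theta_0^\top X$ and $T=\Delta^\top X$, we have $p_\theta/p_{\theta_0}=e^{\varepsilon_0T-T^2/2}$. The event $\{|\varepsilon_0|\le\log n,\ |T|\le\sqrt\delta\log n\}$ fails with probability at most $e^{-c\log^2n}$ under both laws. On this event,

$$p_\theta/p_{\theta_0}\le\min\{2,\ 1+\varepsilon_0T+\delta\log^4n\}.$$

Since $f\le n\log n$, it follows that $n\mathbb P_\theta(L(\theta_0)>b)=o_P(1)$ and

$$\mathbb E_\theta f\le\mathbb E_{\theta_0}f+\Delta^\top w+\delta\log^4n+o(n^{-1}),\qquad w=\mathbb E_{\theta_0}[f\varepsilon_0X].\tag{E.7}$$

For a unit vector $u$, truncate $|\varepsilon_0|$ and $|u^\top X|$ at $\log n$ and use $\mathbb E_{\theta_0}f\le1$. This gives $|u^\top w|\le2\log^2n$, and so $\|w\|\le2\log^2n$.

The vector $w$ is a function of $(D_1,\theta_0)$. Given these, $\Delta$ is Gaussian with covariance at most $\sigma^2I_d$ and mean $\mu=-\sigma^2(S+\sigma^2I_d)^{-1}(\theta_0-\widetilde\theta)$. Moreover,

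$$\mathbb E\|\mu\|^2\le\sigma^4\,\mathbb E\operatorname{tr}S^{-1}=\sigma^4(1+\lambda)md=O(\delta^2).$$

Since $\sigma=O(\delta)$, we conclude that $\Delta^\top w=O_P(\delta\log^2n)$.

By (E.6) and (E.7), $\mathbb E_\theta f\le1$ with probability tending to one. In that case the rule, applied to the truncated ratios, excludes $\theta_0$ with probability at most $\alpha$. The truncated and original samples differ with conditional probability $o_P(1)$. The average power is therefore at most $\alpha+o(1)$. As $\|\Delta\|^2\ge\delta$ with probability tending to one, the claim follows.

### S.3.2 Attainability

Choose $\bar s>\max\{1,\tau_\gamma^2\}$ with $1/(1+\bar s)>\kappa$. Put $\rho_n=n^{-1/(1+\bar s)}$ and $b=n\rho_n$. With probability tending to one, $\tau\le C$ and $s(\tau^2,v)\le\bar s$. Lemma 6 then gives $M_\theta(x)\le\sqrt{\log n}\,x^{-1/\bar s}$ for all $x>0$. Hence, for $L=L(\theta)$,

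$$M_\theta(b)\le\rho_n\sqrt{\log n},\qquad\mathbb E_\theta(L\wedge b)^2\le Cn\rho_n^2\sqrt{\log n}.$$

Let $\delta=\|\theta-\theta_0\|^2\ge n^{-\kappa}$ and $T=(\theta-\theta_0)^\top X$. Then

$$L(\theta_0)=L\,e^{\varepsilon T+T^2/2}\ge\widetilde L:=(L\wedge b)(1+\varepsilon T+T^2/2).$$

The ratio $L$ is a function of $(W,\varepsilon)$, where $W=(\widehat\theta_1-\theta)^\top X/\tau$. Write $T=aW+\sqrt{\delta-a^2}\,W'$, with $W'$ standard normal and independent of $(W,\varepsilon)$. The law of $\widehat\theta_1-\theta$ is rotation invariant, so $\mathbb Ea^2=\delta/d$. Thus $a^2=o_P(\delta)$ and $|a|=o_P(\delta)$, uniformly in $(\theta,\theta_0)$. With probability tending to one uniformly,

$$\mathbb E_\theta\widetilde L\ge\{1-M_\theta(b)\}\Big(1+\frac{\delta-a^2}2\Big)-|a|\,\mathbb E_Q|W\varepsilon|\ge1+\frac\delta4 .$$

Given $(W,\varepsilon)$, the second moment of $1+\varepsilon T+T^2/2$ is at most $C(1+\delta)^2(1+W^2+\varepsilon^2)^2$. Splitting on the event $\{W^2+\varepsilon^2\le\log^2n\}$ gives

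$$\mathbb E_\theta\widetilde L^2\le C(1+\delta)^2n\rho_n^2\log^5n.$$

Since $n\rho_n^2\ge1$, Chebyshev's inequality yields

$$\mathbb E_\theta K_n\big(L_1(\theta_0),\dots,L_n(\theta_0)\big)\le\mathbb P\Big(\sum_i(\widetilde L_i-1)E_i\le E_0\Big)\le C(1+\delta^{-1})^2\rho_n^2\log^5n.$$

The right side tends to zero uniformly over $\delta\ge n^{-\kappa}$. Markov's inequality completes the proof. ∎

## S.4 Proof of Theorem 4

Let $h=\widehat\theta_1-\theta$ and $\tau=\|h\|$, whose law is free of $\theta$. Each row of $\mathbf X$ is a standard Gaussian vector times an independent scale. With probability tending to one, $m'\ge cm$ of these scales exceed one. Comparison with a Wishart matrix then bounds the mean of $\tau^2$, given the scales, by $d/(m'-d-1)$. In the other direction,

$$\tau\ge\frac{h^\top\mathbf X^\top\mathbf Xh}{\|\mathbf X^\top\mathbf Xh\|}.$$

The numerator is $\chi^2_d$, and the squared denominator has mean $O(md)$. Thus $\tau^2$ is of exact order $d/n$ in probability.

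It therefore suffices to treat deterministic sequences $\tau=n^{-(1-\beta)/2+o(1)}$. Then $\sqrt n\,\tau\to\infty$ polynomially. The quantity $\sqrt n\,\tau^{\nu-1}$ tends polynomially to zero if $\beta<\beta_\nu$, and to infinity if $\beta>\beta_\nu$. Given $D_1$, we have $T=h^\top X=\tau\xi$ with $\xi\sim t_\nu$, and $L=e^{\varepsilon T-T^2/2}$.

*Part 1.* Since $\mathbb E\xi^4<\infty$ and $\tau\to0$, we have $\widehat\sigma^2/\tau^2\to4\mathbb E\xi^2$ in probability. The central limit theorem for $2\varepsilon_i\xi_i$ gives the claim.

*Part 2.* Put $V=(L-1)1\{|T|\le1\}$ and $R=(L-1)1\{|T|>1\}$. Because $\mathbb E[L\mid T]=1$, we have $\mathbb EV=0$ and $n\mathbb E|R|\le Cn\tau^\nu=o(\sqrt n\,\tau)$. For $|T|\le1$,

$$\mathbb E[(L-1-\varepsilon T)^2\mid T]=e^{T^2}-1-T^2\le T^4.$$

So $V/\tau\to\varepsilon\xi$ in $L^2$. This implies Lindeberg's condition and $n\mathbb EV^2\asymp n\tau^2$. Lemma 9 applies.

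*Part 3.* Put $\mu=\tau^\nu(\log n)^{-\nu/2}$ and $b=n\mu/\sqrt{\log n}$, so that $\log b\asymp\log n$. Under $Q$, $\log L$ is conditionally $N(T^2/2,T^2)$. By (E.1),

$$\Gamma_b\ge\tfrac12M_\theta(2b)\ge\tfrac14\,\mathbb P\{T^2>2\log(2b)\}\ge c\mu.$$

Next let $x=e^y$ with $y\ge1$. We have $\bar F_\theta(x)=\mathbb E[1-\Phi(y/|T|+|T|/2)]$, and the density of $|T|$ is at most $C\tau^\nu t^{-\nu-1}$. The identity $(y/t+t/2)^2=2y+(y/t-t/2)^2$ and Mills' inequality give

$$\bar F_\theta(x)\le\frac{C\tau^\nu}{x\sqrt y}\int_0^\infty t^{-\nu-1}e^{-(y/t-t/2)^2/2}\,dt\le\frac{C\tau^\nu}{x\,y^{\nu/2+1}}.$$

For the last step, put $t_0=\sqrt{2y}$. On $t\ge t_0/2$, the bound $|y/t-t/2|\ge|t-t_0|/2$ makes the integral $O(t_0^{-\nu-1})$. On $t<t_0/2$, the bound $y/t-t/2\ge3y/(4t)$ makes it $O(y^{-\nu})$.

It follows that $n\bar F_\theta(b)\le C/\sqrt{\log n}$ and

$$\int_e^b\bar F_\theta(x)^{1/2}\,dx\le C\sqrt{b\mu}=o(\sqrt n\,\mu).$$

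For $0<x\le e$, we have $|\log x|\ge|x-1|/e$. Since $\mathbb E(\log L)^2\le C\tau^2$, this gives $F_\theta(x)\bar F_\theta(x)\le1\wedge C\tau^2(x-1)^{-2}$. This range contributes at most $C\tau\log(1/\tau)=o(\sqrt n\,\mu)$ to $J_b$.

Thus $J_b/\sqrt n$ and $b/n$ are both $o(\Gamma_b)$, and (1) eventually holds for any fixed $r$. By Theorem 1, the miscoverage tends to zero uniformly over $\theta$ and over monotone rules. ∎

## S.5 Supporting Lemmas

**Lemma 5.** *Let $W\sim N(0,1)$, $\mu,y\in\mathbb R$ and $u\ge0$. Then*

$$\mathbb P\{(W+\mu)^2>y+u\}\ge\mathbb P\{(W+\mu)^2>y\}\,\mathbb P(W^2>u).$$

*If $y\ge0$, then also $\mathbb P(W^2>y+u)\le e^{-u/2}\,\mathbb P(W^2>y)$.*

*Proof.* Let $y\ge0$. Given $(W+\mu)^2>y$, the excess over $y$ has density proportional to $(y+t)^{-1/2}e^{-t/2}\cosh(\mu\sqrt{y+t})$ on $t>0$. Its ratio to the $\chi_1^2$ density is nondecreasing in $t$, so the excess is stochastically at least $\chi_1^2$. The case $y<0$ follows from the case $y=0$. The last claim holds because the $\chi_1^2$ density $f$ satisfies $f(t+u)\le e^{-u/2}f(t)$. ∎

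**Lemma 6.** *Let $X\sim N(0,I_d)$ and $\widehat q(\cdot\mid x)=N(\widehat\theta_1^\top x,v)$, with $0<v\le1$ and $\tau=\|\widehat\theta_1-\theta\|>0$. Let $s=s(\tau^2,v)$ be the positive root of $s^2-(\tau^2+v-1)s-\tau^2=0$. Then $M_\theta$ is continuous and, for $a\ge1$,*

$$M_\theta(ax)\ge H_s(a)M_\theta(x)\ \ (x>0),\qquad M_\theta(ax)\le a^{-1/s}M_\theta(x)\ \ (x\ge v^{-1/2}).$$

*The root is continuous in $(\tau^2,v)$, with $s(\tau^2,0)=\tau^2$. The function $s(\cdot,1)$ is increasing, with $s(1/2,1)=1$.*

*Proof.* Put $W=(\widehat\theta_1-\theta)^\top X/\tau$ and $\varepsilon=Y-\theta^\top X$. The pair $(W,\varepsilon)$ is $N(0,I_2)$ under $\mathbb P_\theta$ and $N(0,\Sigma)$ under $Q$, where

$$\Sigma=\begin{pmatrix}1&\tau\\\tau&\tau^2+v\end{pmatrix}.$$

The ratio of these two densities is $L$. We have $\det\Sigma=v$, and $\Sigma-I_2$ has eigenvalues $s$ and $-\tau^2/s$. Hence, under $Q$,

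$$2\log L\overset d=-\log v+sW_1^2-(\tau^2/s)W_2^2$$

for independent standard normal $W_1,W_2$. Condition on $W_2$ and apply Lemma 5 with $u=2\log a/s$. The claims about the root follow from the quadratic formula. ∎

**Lemma 7.** *Let $X\sim N(0,I_d)$ and $\pi=N(\widetilde\theta,S)$, where $d\le C_0n$, $\|S\|_{\mathrm{op}}\le C_0/n$ and $\operatorname{tr}S\ge s+\eta$ for some $s,\eta>0$. For $n\ge n_0(s,\eta,C_0)$, the pair $(\widehat q,\pi)$ is $s$-heavy for every conditional density $\widehat q$.*

*Proof.* Put $\sigma_X^2=X^\top SX$, which has the same law as $\|\theta-\widetilde\theta\|^2$ under $\pi$. Lemma 1 of Laurent and Massart (2000) gives

$$\mathbb P(\sigma_X^2\le\operatorname{tr}S-\eta)\le\exp\{-\eta^2/(4\operatorname{tr}S^2)\}\le e^{-cn}.\tag{E.8}$$

Draw $(X,Y)\sim Q$ and $\theta\sim\pi$ independently, so that $M(x)=\mathbb P(L(\theta)>x)$. This step uses the fact that $Q$ does not depend on $\theta$. Given $(X,Y)$,

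$$\log L(\theta)=\log\{\sqrt{2\pi}\,\widehat q(Y\mid X)\}+\tfrac12(Y-\theta^\top X)^2$$

is a constant plus $\sigma_X^2(W+\mu)^2/2$, for some $\mu$ and a standard normal $W$. In particular, $M$ is continuous. On $\{\sigma_X^2\ge s\}$, Lemma 5 gives

$$\mathbb P(L>ax\mid X,Y)\ge H_s(a)\,\mathbb P(L>x\mid X,Y).$$

Integrating and using (E.8) proves (E.2).

For (E.3), put $h=\theta-\widetilde\theta$. We can write $M_\theta(x)=\mathbb E_Xf_X(h^\top X)$, where

$$f_X(w)=\int\widehat q(y\mid X)\,1\{\widehat q(y\mid X)>x\varphi(y-\widetilde\theta^\top X-w)\}\,dy\in[0,1].$$

With $X'$ an independent copy of $X$,

$$\int M_\theta(x)^2\,d\pi=\mathbb E_{X,X'}\,\mathbb E_h\big[f_X(h^\top X)f_{X'}(h^\top X')\big].$$

Given $(X,X')$, the Gaussian variables $h^\top X$ and $h^\top X'$ have correlation $X^\top SX'/(\sigma_X\sigma_{X'})$. Given $X$ alone, $X^\top SX'/\sigma_X$ is centered normal with variance at most $\|S\|_{\mathrm{op}}$. Together with (E.8), this shows that the correlation exceeds $\rho=n^{-1/4}$ in absolute value with probability at most $3e^{-c\sqrt n}$.

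Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E[f(G)g(G')]\le\|f(G)\|_{1+\rho}\|g(G')\|_{1+\rho}$ for jointly Gaussian $G,G'$ whose correlation is at most $\rho$ in absolute value. For $[0,1]$-valued functions, the right side is at most $\{\mathbb Ef(G)\,\mathbb Eg(G')\}^{1/(1+\rho)}$. Jensen's inequality over $(X,X')$ then gives

$$\int M_\theta(x)^2\,d\pi\le M(x)^{2/(1+\rho)}+3e^{-c\sqrt n}.$$

If $M(x)\ge n^{-2}$, this is at most $M(x)^2(n^{4\rho}+3n^4e^{-c\sqrt n})$. For large $n$, the last factor is at most $1+n^{-1/5}$. ∎

**Lemma 8.** *Let $(\widehat q,\pi)$ be $s$-heavy with $s>1$, and put*

$$C_s=\sqrt2\int_0^1\{uH_s(1/u)\}^{-1/2}\,du\in(1,\infty).$$

*(a) If $M(b)\ge10n^{-2}$, then $1-\mathbb E_\theta(L\wedge b)\ge M(b)/20$ outside a set of $\pi$-probability at most $4n^{-1/5}$.*

*(b) Let $k>1$, $\zeta>0$ and $n\ge\max\{\zeta,20/\zeta\}$. For any measurable family of monotone universal rules $1_{A_\theta}$, with $\Psi$ as in (E.5),*

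$$\int F_\theta^{\otimes n}(A_\theta)\,d\pi\le\Psi(s,k,\zeta)+2n^{-1}+4n^{-1/5}.$$

*Proof.* The constant $C_s$ is finite because the integrand is $u^{-(1+1/s)/2+o(1)}$ as $u\downarrow0$.

(a) Since $H_s(2)\ge H_1(2)>0.23$, (E.2) gives $M(2b)\ge M(b)/5\ge n^{-2}$. By (E.3) and Chebyshev's inequality, $M_\theta(2b)\ge M(2b)/2$ outside a set of probability at most $4n^{-1/5}$. Now apply (E.1).

(b) Let $b$ solve $M(b)=\zeta b/n$. Since $M(b)\ge1-b$, we have $b\ge1/2$ and $M(b)\ge10n^{-2}$.

For $x\le b$, (E.2) gives $M(x)\le2M(b)/H_s(b/x)$. By (E.1) and Jensen's inequality,

$$\int J_b(F_\theta)\,d\pi\le\int_0^b\sqrt{M(x)/x}\,dx\le C_s\sqrt{bM(b)}.$$

By Markov's inequality and part (a), outside a set of probability at most $1/k+4n^{-1/5}$ we have both $J_b\le kC_s\sqrt{bM(b)}$ and $\Gamma_b\ge M(b)/20$. Take $r=\sqrt\zeta/(40kC_s)$. For such $\theta$, the left side of (1) is at most

$$M(b)\Big(\frac{\sqrt2}{40}+\frac1{3200}\Big)<\frac{M(b)}{20}.$$

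Theorem 1 therefore gives $F_\theta^{\otimes n}(A_\theta)\le1-\Phi(z_\alpha+r)+n\bar F_\theta(b)$. For the remaining $\theta$, we use $F_\theta^{\otimes n}(A_\theta)\le\alpha$.

It remains to average $\bar F_\theta(b)=\mathbb E_Q[L^{-1};L>b]$. We have

$$\int_1^\infty H_s(a)a^{-2}\,da=1-\mathbb Ee^{-sW^2/2}=1-(1+s)^{-1/2}.$$

Hence (E.2) yields

$$n\int\bar F_\theta(b)\,d\pi=\frac nb\Big\{M(b)-\int_1^\infty\frac{M(ab)}{a^2}\,da\Big\}\le\frac nb\Big\{\frac{M(b)}{\sqrt{1+s}}+n^{-2}\Big\}\le\frac\zeta{\sqrt{1+s}}+\frac2n .$$

Combining these bounds proves the claim. ∎

The last lemma is a triangular-array version of the normal approximation to Gaffke's statistic. See Ming et al. (2026b) for a fixed bounded law.

**Lemma 9.** *For each $n$, suppose that $L_i-1=V_i+R_i$ with $(V_i,R_i)$ IID and $\mathbb EV_1=0$. Suppose that $B^2=n\mathbb EV_1^2\to\infty$, that the $V_i$ satisfy Lindeberg's condition, and that $n\mathbb E|R_1|=o(B)$. Then $\mathbb P\{K_n(L_1,\dots,L_n)\le\alpha\}\to\alpha$.*

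*Proof.* Lindeberg's condition gives $\sum_iV_i/B\to N(0,1)$ in distribution. It also gives $\sum_iV_i^2/B^2\to1$ and $\max_i|V_i|/B\to0$ in probability. Since $\sum_i|R_i|=o_P(B)$, all three statements hold with $L_i-1$ in place of $V_i$.

Conditionally on the $L_i$, apply the Berry–Esseen inequality to $\sum_i(L_i-1)(E_i-1)$. As $E_0/B\to0$, we obtain

$$K_n=\Phi\Big(-\sum_i(L_i-1)/B\Big)+o_P(1).$$

The right side converges in distribution to the uniform law on $[0,1]$. ∎
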